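\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dd}{\,\mathrm{d}}

\title{How Many Kernels Does Sparse Multi-Kernel Regression Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine when additional kernels stop paying off in multi-kernel regression with generalized total-variation (gTV) regularization. The candidates are the Bessel-potential (Mat\'ern) kernels of a given order on $\R^d$, with arbitrary orientation and with length scales in a fixed interval. We look for the smallest bank of such kernels whose optimal cost is within a prescribed factor of that of the whole family, on every dataset of size $M$. In Hilbert-space kernel learning, a bank of bounded size is enough. We prove that, with gTV, the required size is $(\log M)^{\lfloor d^2/4\rfloor}$, up to a constant if $d\le2$ and up to a power of $\log\log M$ otherwise. Finally, we show for $d\ge2$ that any fixed bank loses a power of $M$, and that no finite bank suffices for separable super-exponential kernels once $M$ is large.
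\end{abstract}

\section{Introduction}

A kernel method that learns a function $f:\R^d\to\R$ from samples $(x_m,y_m)$, $m=1,\ldots,M$, depends on the width and on the shape of its kernel. A common way to avoid this choice is to offer several kernels at once. Aziznejad and Unser \cite{AU} do so through the problem
\begin{equation}\label{Pb}
\min_{f=f_1+\cdots+f_N}\left(\sum_{m=1}^M \mathrm{E}(f(x_m),y_m)+\lambda\sum_{n=1}^N\|\mathrm{L}_n\{f_n\}\|_{\mathcal M}\right),
\end{equation}
where $\mathrm E$ is a nonnegative loss, $\|\cdot\|_{\mathcal M}$ is the total-variation norm of measures, and $\mathrm L_n$ is the inverse of the convolution with the $n$th kernel. They prove that, for a strictly convex loss, some solution consists of at most $M$ shifted kernels, whatever the value of $N$. They also observe that each admissible kernel $\rho$ generates a continuum of admissible kernels $\rho(A\,\cdot)$, indexed by an invertible mixture matrix $A$.

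Every new mixture matrix can only lower the cost in \eqref{Pb}, and it leaves the sparsity bound unchanged. We ask how many of them must be included before there is essentially nothing left to gain.

\subsection{Kernel Families in RKHS}

Multiple-kernel learning in reproducing-kernel Hilbert spaces (RKHS) optimizes over convex combinations of kernels from a finite \cite{Lanckriet} or continuous \cite{Afkanpour,Argyriou} family. Continuous families can be discretized by a net of parameters, as is done for spectral-mixture kernels in \cite{MeyerMusco}.

For Bessel potentials with $A$ in a compact set of invertible matrices, this settles the question at once. If $\|A-A'\|\le\epsilon$, then the Fourier transforms of the two kernels agree up to a factor $1+O(\epsilon)$. The same then holds for convex combinations and for the associated RKHS norms. Hence, one $\epsilon$-net serves all datasets of all sizes.

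\subsection{Kernel Families with gTV}

The single-kernel theory of gTV regularization goes back to \cite{FJ,UFW}. For continuous families, the closest results concern isotropic kernels with arbitrarily small widths. Extending the analysis of the bump algebra in \cite{Meyer}, Shao, Pieper, and Tian \cite{SPT} show that these generate a Besov space that does not depend on the radial profile. They do not address the size of finite subfamilies, and we know of no earlier work that does so for \eqref{Pb}.

The RKHS argument does not carry over. Unless two kernels differ by a mere dilation, the quotient of their Fourier transforms has a direction-dependent limit at infinity. It therefore defines a singular integral, which is unbounded on measures no matter how close $A$ is to $A'$.

The same mechanism underlies the non-inequalities of de Leeuw and Mirkil in $L_\infty$ \cite{dLM} and of Ornstein in $L_1$ \cite{Ornstein}. Kazaniecki and Wojciechowski \cite{KW} have quantified the latter for trigonometric polynomials. These works show that a fixed list of operators fails to control one more operator. Our problem is to find how long the list must be for control to be restored on $M$ arbitrary sites.

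\subsection{Our Contribution}

We consider the Bessel potentials of order $s>d$ with all mixture matrices whose singular values lie in an interval $[a,b]$, where $0<a<b$. Let $N_\kappa(M)$ be the least number of these kernels for which the optimal cost of \eqref{Pb} is within a factor $\kappa>1$ of what the whole family achieves, on every dataset of size $M$. Our main result (Theorem \ref{Thm:Main}) implies that
\begin{equation}
N_\kappa(M)=(\log M)^{\lfloor d^2/4\rfloor+o(1)}.
\end{equation}
More precisely, $N_\kappa(M)$ is bounded on the line and has exact order $\log M$ in the plane. The exponent is independent of $s$, $a$, $b$, and $\kappa$. It is smaller than the number $d(d+1)/2$ of parameters of the family and, for $d\ge4$, larger than the dimension $d-1$ of the set of directions.

\subsection{Roadmap}

Section 2 contains the definitions and the basic tools. In Section 3, we reduce the problem to one about functions on the sphere. The main theorem is proved in Section 4. In Section 5, we treat small banks, separated data, and separable kernels.

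\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm, and we set $\widehat f(\omega)=\int f(x)e^{-i\omega\cdot x}\dd x$. The sets of real symmetric and of complex symmetric $d\times d$ matrices of norm at most $t$ are denoted by $\B_t$ and $\D_t$, respectively.

\subsection{Banks of Kernels}

Let $s>d$ and $\beta=s/2$. The Bessel potential $G$ is given by $\widehat G(\omega)=(1+|\omega|^2)^{-\beta}$. After a dilation of the inputs, we may assume that $a^{-2}+b^{-2}=2$. The allowed mixture matrices are then those for which $(A^TA)^{-1}=I+S$ with $S\in\B:=\B_\theta$, where $\theta=(b^2-a^2)/(b^2+a^2)\in(0,1)$. The kernel $G(A\,\cdot)$ equals
\begin{equation}\label{Eq:Kernel}
\rho_S=\det(I+S)^{1/2}g_S,\qquad \widehat{g_S}(\omega)=(1+|\omega|^2+\omega^TS\omega)^{-\beta}.
\end{equation}
This formula extends holomorphically to complex symmetric $S$ with $\|S\|<1$.

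We set $\theta_1=(1+\theta)/2$. The letters $c$ and $C$ denote positive constants that depend only on $d$, $s$, and $\theta$, and that may change from one occurrence to the next.

\begin{definition}
A bank is a nonempty finite set $\K\subset\B$. We denote by $\OPT_\K$ the infimum of the cost in \eqref{Pb} with the kernels $(\rho_S)_{S\in\K}$, and we set $\OPT_*=\inf_\K\OPT_\K$. The gap $\Gamma(\K,M)$ is the least $\Gamma$ such that
\[
\OPT_\K\le\Gamma\,\OPT_*
\]
for all datasets with at most $M$ distinct sites, all $\lambda>0$, and all nonnegative losses. Finally, $N_\kappa(M)=\min\{\#\K:\Gamma(\K,M)\le\kappa\}$.
\end{definition}

Let $\Sigma_M$ be the set of real measures with at most $M$ points in their support. For $\eta\in\Sigma_M$ and a set $\mathcal A$ of matrices, we write $\|\eta\|_{\mathcal A}=\sup_{S\in\mathcal A}\|\rho_S*\eta\|_\infty$.

\begin{proposition}\label{Prop:Dual}
We have that $\Gamma(\K,M)=\sup_{\eta\in\Sigma_M\setminus\{0\}}\|\eta\|_\B/\|\eta\|_\K$. This remains true if only the quadratic loss is allowed, and if the sites are prescribed on both sides.
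\end{proposition}

\begin{proof}
Fix the sites. For $v\in\R^M$, let $|v|_\K$ be the infimum of $\sum_{S\in\K}\|w_S\|_{\mathcal M}$ subject to $\sum_{S\in\K}(\rho_S*w_S)(x_m)=v_m$ for all $m$. This is a norm because the kernels are bounded and strictly positive-definite. Since they are even, its dual norm at $(c_m)$ is $\|\eta\|_\K$, where $\eta=\sum_mc_m\delta_{x_m}$.

Banks are closed under unions, and $|v|_\K\ge\max_m|v_m|/G(0)$. Hence, $|v|_*=\inf_\K|v|_\K$ is also a norm, and its dual norm is $\|\eta\|_\B$. By duality, the supremum in the statement is the least $\Gamma$ with $|\cdot|_\K\le\Gamma|\cdot|_*$.

Now, $\OPT_\K=\inf_v\big(\sum_m\mathrm E(v_m,y_m)+\lambda|v|_\K\big)$, and likewise for $\OPT_*$, so that $\OPT_\K\le\Gamma\,\OPT_*$. Conversely, with the quadratic loss, $\OPT_*\le\lambda|y|_*$ while $\OPT_\K/\lambda\to|y|_\K$ as $\lambda\to0$.
\end{proof}

\subsection{Norming Sets}

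We shall select kernels by means of the classical construction of Fekete points.

\begin{lemma}\label{Lem:Fekete}
Let $W$ be a $D$-dimensional space of real continuous functions on a compact set $Z$. There is a set $Z_0\subseteq Z$ of $D$ points such that $\max_Z|f|\le D\max_{Z_0}|f|$ for all $f\in W$.
\end{lemma}

\begin{proof}
Take a basis $(f_i)$ and choose points that maximize $|\det[f_i(z_j)]|$. By Cramer's rule, the associated Lagrange functions are bounded by $1$.
\end{proof}

\subsection{Functions on the Sphere}

Let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$. The high-frequency behavior of $g_S$ is described by the even function $\phi_S(u)=(1+u^TSu)^{-\beta}$ on $\mathbb S^{d-1}$. To $p\in L_2(\sigma)$ we associate
\begin{equation}
F_p(S)=\int_{\mathbb S^{d-1}}p\,\phi_S\dd\sigma .
\end{equation}
For $d\ge2$, let $\Pi_n$ be the orthogonal projection onto the spherical harmonics of degree $2n$, and let $\tau(t)=t/(1+\sqrt{1-t^2})$. Proposition \ref{Prop:Sphere} is proved in Appendix A. What matters is that the same rate $\tau(t)$ appears for complex and for real matrices.

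\begin{proposition}\label{Prop:Sphere}
Let $d\ge2$, $t\in[\theta,\theta_1]$, and $n\ge0$. Then,
\begin{enumerate}[label=(\roman*)]
\item $\|\Pi_n\phi_S\|_\infty\le C(n+1)^C\tau(t)^n$ for all $S\in\D_t$;
\item $\|\Pi_np\|_{L_2}\le C(n+1)\,\tau(t)^{-n}\sup_{\B_t}|F_p|$ for all $p\in L_2(\sigma)$.
\end{enumerate}
\end{proposition}

\section{From Datasets to the Sphere}

In view of Proposition \ref{Prop:Dual}, we need to understand the functions $S\mapsto(\rho_S*\eta)(z)$. In this section, we show that they behave like the functions $F_p$ with $p$ of degree about $\log M$.

The size of the dataset enters our upper bounds only through Lemma \ref{Lem:Dyadic}, which is proved in Appendix B. It is analogous to the bound of Gonchar and Grigoryan \cite{GG} on the holomorphic part of a function with $M$ poles.

\begin{lemma}\label{Lem:Dyadic}
Every $\eta\in\Sigma_M$ satisfies $\|\eta\|_{\B_{\theta_1}}\le CM\|\eta\|_\B$.
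\end{lemma}

\begin{theorem}\label{Thm:Structure}
Let $M$ be large and $k=\log M$. Let $z\in\R^d$, and let $\eta\in\Sigma_M$ satisfy $\|\eta\|_\B\le1$. There is a continuous, real, and even function $p$ on the sphere such that the holomorphic function $U(S)=(\rho_S*\eta)(z)$ takes the form
\begin{equation}\label{Eq:Split}
U(S)=\det(I+S)^{1/2}\big(F_p(S)+R(S)\big),
\end{equation}
with the following properties:
\begin{enumerate}[label=(\roman*)]
\item On $\D_{\theta_1}$, we have that $|R|\le C\|G*\eta\|_\infty\le C$. In particular, $R$ is $C$-Lipschitz on $\B$.
\item If $d\ge2$, then $\sum_{n>n_0}n^3\sup_\B|F_{\Pi_np}|\le1/M$ for an integer $n_0\le Ck$ that does not depend on $\eta$ or $z$.
\item If $d\ge2$, then $|U|\le k^C$ on $\D_{\theta+1/k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\chi$ be a smooth radial function that equals $1$ for $|x|\le1/2$ and vanishes for $|x|\ge1$. Define $e_S$ by
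\[
\frac{\widehat{g_S}(\omega)}{\widehat G(\omega)}=\Big(1+\frac{\omega^TS\omega}{1+|\omega|^2}\Big)^{-\beta}=(1-\chi(\omega))\,\phi_S\Big(\frac{\omega}{|\omega|}\Big)+\widehat{e_S}(\omega).
\]
We insert this in the inversion formula for $(g_S*\eta)(z)$. In polar coordinates, the first term yields $F_p(S)$, where $p$ is a constant multiple of the even part of
\[
u\mapsto\int_0^\infty(1-\chi(ru))\,\widehat G(ru)\,\widehat\eta(ru)\,e^{iru\cdot z}\,r^{d-1}\dd r .
\]
This even part is real because $\eta$ is real. The second term yields $R(S)=(e_S*G*\eta)(z)$.

The derivatives of order $l$ of $\widehat{e_S}$ are $O((1+|\omega|)^{-2-l})$, uniformly on $\D_{\theta_1}$. Hence, the $j$th Littlewood--Paley piece of $e_S$ has $L_1$ norm $O(4^{-j})$, so that $\|e_S\|_{L_1}\le C$. Together with $G=\rho_0$ and Cauchy's estimates, this proves (i).

By (i) and Lemma \ref{Lem:Dyadic}, $|F_p|$ is at most $C$ on $\B$ and at most $CM$ on $\B_{\theta_1}$. We apply Proposition \ref{Prop:Sphere}(ii) with both radii, and then Proposition \ref{Prop:Sphere}(i). With $\vartheta=\tau(\theta)/\tau(\theta_1)<1$, we obtain for $t\in[\theta,\theta_1]$ that
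\begin{equation}\label{Eq:Terms}
\sup_{\D_t}|F_{\Pi_np}|\le C(n+1)^C\Big(\frac{\tau(t)}{\tau(\theta)}\Big)^n\min(1,M\vartheta^n).
\end{equation}
Choose $n_0\le Ck$ such that $M\vartheta^n\le M^{-2}\vartheta^{n/2}$ for $n>n_0$. The case $t=\theta$ gives (ii). For $t=\theta+1/k$, we have that $\tau(t)/\tau(\theta)\le e^{C/k}$. The terms of $F_p=\sum_nF_{\Pi_np}$ with $n\le n_0$ then contribute at most $k^C$, and the others at most $1$. This gives (iii).
\end{proof}

Conversely, every smooth $p$ can be imitated by a dataset, with an error that is a negative power of $M$. The proof is in Appendix C.

\begin{theorem}\label{Thm:Realize}
Let $d\ge2$. There is a constant $c_0>0$ and, for each large $M$, a set $\mathcal X_M$ of at most $M$ sites with the following property. For every smooth, real, and even $p$, there is a real measure $\eta$ on $\mathcal X_M$ such that
\[
\big|\,\|g_S*\eta\|_\infty-|F_p(S)|\,\big|\le CM^{-c_0}\|p\|_{C^{d+1}},\qquad S\in\B .
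\]
Consequently, every bank $\K$ satisfies
\begin{equation}\label{Eq:Transfer}
\sup_\B|F_p|\le C\,\Gamma(\K,M)\Big(\max_\K|F_p|+M^{-c_0}\|p\|_{C^{d+1}}\Big).
\end{equation}
\end{theorem}

We end this section with functions $F_p$ that single out one kernel. For a subspace $V$ of $\R^d$, let $S_V\in\B$ be the matrix that acts as $\theta$ on $V$ and as $-\theta$ on $V^\perp$.

\begin{proposition}\label{Prop:Peak}
For each $\epsilon\in(0,1/2)$, there is $\Lambda>0$ with the following property. For every $\delta\in(0,(1-\theta)/2)$ and every $V$ with $0<\dim V<d$, there is a smooth, real, and even $p$ such that $\|p\|_{C^{d+1}}\le e^{\Lambda/\delta}$, $F_p(S_V)\ge1/2$, and
\[
|F_p(S)|\le\epsilon\quad\text{for all }S\in\B\text{ with }\|S-S_V\|\ge\Lambda\delta .
\]
\end{proposition}

\begin{proof}
We first create the peak by evaluating $\phi_S$ at complex points. Then, we return to the real sphere.

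\textbf{Part 1: The Peak.} Define $y>0$ by $\theta\cosh2y=1-\delta$, so that $c\le y\le C$. Let $u$ and $v$ be independent and uniform on the unit spheres of $V^\perp$ and $V$, respectively. Set $\zeta(w)=u\cos w+v\sin w$ and
\[
f_S(w)=\delta^\beta\big(1+\zeta(w)^TS\zeta(w)\big)^{-\beta},\qquad\Phi(S)=\mathbb E\,f_S(iy).
\]
For $S\in\B$, the matrix $H=S-S_V$ satisfies $u^THu\ge0$ and $v^THv\le0$. Moreover,
\[
1+\zeta(iy)^TS\zeta(iy)=\delta+(\cosh y)^2\,u^THu-(\sinh y)^2\,v^THv+i\sinh(2y)\,u^THv .
\]
The modulus of this number is at least $\max(\delta,c\,m_H)$, where $m_H=|u^THu|+|v^THv|+|u^THv|$. Thus $\Phi(S_V)=1$ and, if $\|H\|\ge\Lambda\delta$, then
\[
|\Phi(S)|\le\mathbb E\big[\max(1,c\Lambda\,m_{H/\|H\|})^{-\beta}\big].
\]
A nonzero symmetric $H$ has a nonzero block, so that $m_H>0$ almost surely. The right-hand side therefore decreases to $0$ as $\Lambda\to\infty$. The convergence is uniform in $H/\|H\|$ by Dini's theorem, and in $V$ by rotation invariance. We take $\Lambda$ so large that this bound is at most $\epsilon/3$.

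\textbf{Part 2: A Density on the Sphere.} Since $|\zeta(w)|^2=\cosh(2\operatorname{Im}w)$, the periodic function $f_S$ is holomorphic and bounded by $2^\beta$ for $|\operatorname{Im}w|\le y+c\delta$. By Cauchy's estimates, for real $t$,
\[
|f_S(t+iy)-f_S(iy)|\le C\min(1,|t|/\delta)\le C(|t|/\delta)^{1/2}.
\]
Let $a_j$ be the Fourier coefficients of $f_S$ on the real axis. Integration against the Fej\'er kernel of order $n$ gives
\[
\Big|f_S(iy)-\sum_{|j|<n}\Big(1-\frac{|j|}{n}\Big)a_je^{-jy}\Big|\le C(n\delta)^{-1/2},
\]
which is at most $\epsilon/3$ for $n=\lceil C\epsilon^{-2}/\delta\rceil$.

On the real axis, $f_S=\delta^\beta\phi_S\circ\zeta$. The sum above is thus the integral of $\phi_S$ against a measure on a great circle. This measure does not depend on $S$ and has total variation at most $2ne^{ny}$. By taking the expectation and the real part, we get a real measure $\mu$ on the sphere such that $\|\mu\|_{\mathcal M}\le2ne^{ny}$ and $|\int\phi_S\dd\mu-\operatorname{Re}\Phi(S)|\le\epsilon/3$ on $\B$.

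The functions $\phi_S$ are even and uniformly Lipschitz. Hence, we change these integrals by at most $\epsilon/3$ if we mollify $\mu$ at the scale $c\epsilon/(ne^{ny})$ and take the even part. The resulting density $p$ satisfies $|F_p-\operatorname{Re}\Phi|\le2\epsilon/3$ on $\B$ and, after an increase of $\Lambda$, $\|p\|_{C^{d+1}}\le e^{\Lambda/\delta}$.
\end{proof}

\section{The Number of Kernels}

We are now ready to state and prove our main result.

\begin{theorem}[Size of a near-optimal bank]\label{Thm:Main}
Let $d\ge1$, $s>d$, $\theta\in(0,1)$, and $\kappa>1$. There are constants $c_\kappa,C_\kappa>0$, which depend only on these parameters, such that
\begin{equation}\label{Eq:Main}
c_\kappa(\log M)^{\lfloor d^2/4\rfloor}\le N_\kappa(M)\le C_\kappa(\log M)^{\lfloor d^2/4\rfloor}(\log\log M)^{d(d+2)}
\end{equation}
for all large $M$. For $d\le2$, the last factor can be omitted. The lower bound already holds for the quadratic loss on the single set of sites $\mathcal X_M$.
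\end{theorem}

\begin{proof}
The proof has three parts: the lower bound, the general upper bound, and its refinement for $d\le2$. Throughout, $k=\log M$.

\textbf{Part 1: Lower Bound.} We may assume that $d\ge2$. Let $\Gamma(\K,M)\le\kappa$, and let $C_0$ be the constant in \eqref{Eq:Transfer}, which we may take to be at least $1$. We apply Proposition \ref{Prop:Peak} with $\epsilon=1/(4C_0\kappa)$ and $\delta=2\Lambda/(c_0k)$. If $\K$ had no element within $\Lambda\delta$ of some $S_V$, then \eqref{Eq:Transfer} would give
\[
\tfrac12\le\tfrac14+C_0\kappa M^{-c_0/2},
\]
which is false for large $M$.

Hence, the balls of radius $\Lambda\delta=O(1/k)$ around the elements of $\K$ cover $\{S_V:\dim V=r\}$ for every $0<r<d$. This set is a smoothly embedded Grassmannian of dimension $r(d-r)$, so that $\#\K\ge c_\kappa k^{r(d-r)}$. We take $r=\lfloor d/2\rfloor$. Only measures on $\mathcal X_M$ were used, so the last claim of the theorem follows from Proposition \ref{Prop:Dual}.

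\textbf{Part 2: Upper Bound for $d\ge2$.} Let $\theta'=\theta+1/k$ and consider the Cayley transform
\[
S(P)=\theta'(P-I)(P+I)^{-1}.
\]
If $P$ is complex symmetric with positive-definite real part, then $\|S(P)\|<\theta'$, because $|(P+I)v|^2-|(P-I)v|^2=4v^*(\operatorname{Re}P)v$. The set $\B$ is the image of
\[
\mathcal P=\{P\text{ real symmetric}:e^{-T}I\preceq P\preceq e^TI\},\qquad e^T=1+2\theta k .
\]

We first cover $\mathcal P$. On real positive-definite matrices, the Thompson metric $\|\log(P^{-1/2}P'P^{-1/2})\|$ and the measure $(\det P)^{-(d+1)/2}\dd P$ are invariant under congruences. In this metric, $\mathcal P$ is the ball of radius $T$ around $I$. In terms of the eigenvalues $e^{t_i}$, a ball of radius $T'$ has measure
\[
C\int_{[-T',T']^d}\prod_{i<j}\sinh\frac{|t_i-t_j|}{2}\dd t\le C(T')^d\,e^{T'\lfloor d^2/4\rfloor}.
\]
Indeed, the convex function $\frac12\sum_{i<j}|t_i-t_j|$ is maximal at a vertex of the cube, where it equals $r(d-r)T'$ for some integer $r$.

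Take a maximal $\frac13$-separated subset of $\mathcal P$. By a comparison of volumes with $T'=T+\frac16$, it has at most $Ck^{\lfloor d^2/4\rfloor}(\log k)^d$ elements. For each element $P_0$, define
\[
S_0(Y)=S\big(P_0^{1/2}(I+Y)P_0^{1/2}\big),\qquad Z=\{Y\in\B_{1/2}:S_0(Y)\in\B\}.
\]
Since $e^{1/3}<3/2$, the sets $S_0(Z)$ cover $\B$.

Next, we discretize each compact set $Z$. Let $U$ be as in Theorem \ref{Thm:Structure}. The function $U\circ S_0$ is holomorphic and bounded by $k^C$ on the complex symmetric matrices with $\|Y\|<1$. Its Taylor polynomial $Q$ of degree $n=\lceil C\log k\rceil$ therefore satisfies
\[
|U\circ S_0-Q|\le k^C2^{-n}\le1/k\quad\text{on }Z.
\]

We now use the power trick of \cite{BBCL}. Let $Z_0$ be given by Lemma \ref{Lem:Fekete} for the restrictions to $Z$ of the real polynomials of degree at most $n^2$. It has at most $D=(n^2+1)^{d(d+1)/2}$ points. By applying the lemma to $Q^n$, we get that $\max_Z|Q|\le D^{1/n}\max_{Z_0}|Q|$.

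Let $\K$ be the union of the sets $S_0(Z_0)$. It does not depend on $\eta$ or $z$, and its size obeys the upper bound in \eqref{Eq:Main}. For $\|\eta\|_\B=1$, the supremum over $z$ and over the sets $Z$ yields
\[
1\le D^{1/n}\big(\|\eta\|_\K+1/k\big)+1/k .
\]
As $D^{1/n}\to1$, Proposition \ref{Prop:Dual} shows that $\Gamma(\K,M)\to1$.

\textbf{Part 3: The Line and the Plane.} It suffices to split $\B$ into fixed pieces on which every $U$ of Theorem \ref{Thm:Structure} oscillates by at most $C\epsilon$. A bank with one element in each piece then has a gap of at most $(1-C\epsilon)^{-1}$.

For $d=1$, we have that $F_p(S)=(1+S)^{-\beta}F_p(0)$. Hence, $U$ is $C$-Lipschitz and $O(1/\epsilon)$ pieces are enough.

For $d=2$, there is a unique $w=w(S)$ in the unit disk such that
\[
1+u^TSu=\det(I+S)^{1/2}\,\frac{|e^{2i\alpha}-w|^2}{1-|w|^2}\quad\text{for all }u=(\cos\alpha,\sin\alpha).
\]
The ratio of the eigenvalues of $I+S$ is $(1+|w|)^2/(1-|w|)^2$. Thus, $w(\B)$ is the disk $|w|\le\tau:=\tau(\theta)$, and its boundary is traced by the matrices $S_V$ with $\dim V=1$.

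We can now write $F_p(S)=\det(I+S)^{-\beta/2}h(w(S))$, where $h$ is a superposition of $\beta$th powers of Poisson kernels. These are eigenfunctions of the hyperbolic Laplacian, so that
\[
(1-|w|^2)^2\Delta h=4\beta(\beta-1)h .
\]
Since $|h|\le C$ for $|w|\le\tau$, the interior gradient estimate \cite[Theorem 3.9]{GT} gives $|\nabla h(w)|\le C/(\tau-|w|)$.

On the circle $|w|=\tau$, the term $F_{\Pi_np}$ contains only the frequencies $\pm n$. By Theorem \ref{Thm:Structure}(ii), the boundary values of $h$ are the sum of a bounded trigonometric polynomial of degree at most $Ck$ and of a function with bounded $C^3$ norm. Bernstein's inequality bounds their $C^{2,1/2}$ norm by $Ck^{5/2}$.

The Schauder estimate \cite[Theorem 6.6]{GT} controls the $C^{2,1/2}$ norm of $h$ on the disk by this boundary norm plus $\sup|h|$. By interpolation, $|\nabla h|\le C(k\sup|h|+k^{-3/2}\|h\|_{C^{2,1/2}})\le Ck$. Altogether,
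\[
|\nabla h(w)|\le C\min\big(k,(\tau-|w|)^{-1}\big).
\]

For $2^j\le k$, we cut the ring at distance about $2^{-j}$ from the boundary into $O(2^j\epsilon^{-2})$ pieces of diameter $\epsilon2^{-j}$. We cut the remaining outer ring into $O(k\epsilon^{-2})$ pieces of diameter $\epsilon/k$. Then, we intersect the preimages of these pieces with a partition of $\B$ into $O(\epsilon^{-3})$ sets of diameter $\epsilon$. This gives $O(k\epsilon^{-5})$ pieces and, by \eqref{Eq:Split} and Theorem \ref{Thm:Structure}(i), $U$ oscillates by at most $C\epsilon$ on each of them.
\end{proof}

Theorem \ref{Thm:Main} and its proof have the following consequences for the design of a bank:
\begin{itemize}
\item One bank serves all sites, labels, losses, and values of $\lambda$. In the worst case, knowing the sites in advance does not lower the exponent.
\item The growth is due to anisotropy. If only the width varies ($S=tI$), then $\phi_S$ is constant, and the argument for $d=1$ gives a bank of bounded size in every dimension.
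\item The kernels that must be sampled finely are those whose length scales all sit at the two ends of the allowed interval. A good bank comes within $O(1/\log M)$ of every $S_V$ with $0<\dim V<d$. The exponent is set by the kernels that are long in half of the directions and short in the others.
\end{itemize}

\section{Discussion and Extensions}

In this section, we assume that $d\ge2$.

\subsection{The Cost of a Small Bank}

There is a second threshold at $(\log M)^{d-1}$ kernels, where the gap drops from a power of $M$ to a power of $\log M$. For $d\ge4$, it lies strictly below the threshold of Theorem \ref{Thm:Main}.

\begin{proposition}
Let $M$ be large. Every bank of $N$ kernels satisfies
\[
\Gamma(\K,M)\ge M^{c_0}\exp\big(-CN^{1/(d-1)}\big).
\]
On the other hand, some bank of at most $C(\log M)^{d-1}$ kernels satisfies $\Gamma(\K,M)\le C(\log M)^{d-1}$.
\end{proposition}

\begin{proof}
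The even polynomials of degree at most $2n$ on the sphere form a space of dimension $\binom{2n+d-1}{d-1}$, which exceeds $N$ for $n=\lceil CN^{1/(d-1)}\rceil$. It therefore contains a function $p$ with $\|p\|_{L_2}=1$ and $F_p=0$ on $\K$. We have that $\|p\|_{C^{d+1}}\le Cn^C$, while Proposition \ref{Prop:Sphere}(ii) gives $\sup_\B|F_p|\ge e^{-Cn}$. The first claim now follows from \eqref{Eq:Transfer}.

For the second claim, let $W$ consist of the functions $F_p$ on $\B$ with $p$ an even polynomial of degree at most $2n_0$. Its dimension is $D\le C(\log M)^{d-1}$. Let $\K$ be the set given by Lemma \ref{Lem:Fekete}, together with $S=0$, and let $\eta\in\Sigma_M$ satisfy $\|\eta\|_\B=1$. By Theorem \ref{Thm:Structure}(i) and (ii), the function $\det(I+S)^{-1/2}U(S)$ is within $C\|\eta\|_\K+1/M$ of an element of $W$. Hence, $1\le CD(\|\eta\|_\K+1/M)$, which proves the claim.
\end{proof}

\subsection{Separated Data}

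Suppose that the datasets have any finite size but that their sites are at mutual distance at least $q$, with $q$ small. Then, Theorem \ref{Thm:Main} holds with $M$ replaced by $\log(1/q)$.

Indeed, at most one site lies in an open ball of radius $q/2$. Thus, only $O(\log(1/q))$ of the annuli in Appendix B contain a site, and Lemma \ref{Lem:Dyadic} holds with $\log(1/q)$ in place of $M$. Conversely, the sites built in Appendix C are $q$-separated for $J=\lfloor c\log(1/q)\rfloor$. In the plane, the number of kernels that are needed at resolution $q$ is therefore of exact order $\log\log(1/q)$.

\subsection{Separable Kernels}

The super-exponential kernels $\exp(-\|Ax\|_\alpha^\alpha)$, $0<\alpha<2$, are the other main example in \cite{AU}. We define banks and gaps for them as before, with the singular values of $A$ in $[a,b]$. Proposition \ref{Prop:Dual} still applies. For these kernels, no number of mixture matrices is enough.

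\begin{proposition}
Every finite bank of super-exponential kernels has a gap of at least $c'\lfloor M/3\rfloor$, where $c'>0$ depends only on $d$, $\alpha$, $a$, and $b$.
\end{proposition}

\begin{proof}
Choose a unit vector $v$ that is orthogonal to no row of any matrix in the bank, and a unit vector $e\perp v$. Let $A_0$ be $a$ times an orthogonal matrix with first row $e$. Take $l=\lfloor M/3\rfloor$ distinct points $x_j\in\R v$ at which the kernel of $A_0$ is at least $1/2$, and let
\[
\eta=\sum_{j=1}^l\big(\delta_{x_j+he}-2\delta_{x_j}+\delta_{x_j-he}\big).
\]
At $z=0$, the convolution of $\eta$ with the kernel of $A_0$ has modulus at least $l(1-e^{-(ah)^\alpha})$.

Now, let $A$ be in the bank and let $z\in\R^d$. Each coordinate of $A(z-x_j)$ takes $l$ distinct values, whose spacing does not depend on $z$. Hence, for all but at most $d$ indices $j$, the point $z-x_j$ is at a fixed positive distance from the singular hyperplanes of the kernel. These indices contribute $O(h^2)$, uniformly in $z$. Each remaining index contributes at most $C'h^\alpha$, with $C'=C'(d,\alpha,b)$, because the kernel is $\alpha$-H\"older if $\alpha\le1$ and has an $(\alpha-1)$-H\"older gradient otherwise. We conclude by letting $h\to0$.
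\end{proof}

\section{Conclusion}

We have shown that multi-kernel regression with gTV regularization exhausts the anisotropic Bessel potentials with about $(\log M)^{\lfloor d^2/4\rfloor}$ kernels, whereas its RKHS counterpart needs only a bounded number. The exponent is sharp in every dimension, and so is the order of growth for $d\le2$. For $d\ge3$, we do not know whether a factor that grows with $\log\log M$ is necessary. Our bounds concern the optimal cost on worst-case datasets, and the corresponding question for the prediction risk under random sampling remains open.

\appendix

\section{Proof of Proposition \ref{Prop:Sphere}}

\begin{proof}
(i) The case $n=0$ is clear, so let $n\ge1$. Define $y>0$ by $t\cosh2y=1$, which means that $e^{-2y}=\tau(t)$, and let $y_n=ny/(n+1)$. For real orthonormal $u$ and $v$, the vector $\zeta=u\cos w+v\sin w$ satisfies
\[
|\zeta^TS\zeta|\le t|\zeta|^2=t\cosh(2\operatorname{Im}w).
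\]
By the convexity of $\cosh$, this is at most $1-(1-t)/(n+1)$ for $|\operatorname{Im}w|\le y_n$. On this strip, $(1+\zeta^TS\zeta)^{-\beta}$ is therefore holomorphic and bounded by $C(n+1)^\beta$.

Fix $u$ and average over all unit vectors $v\perp u$. The result is an even periodic function of $w$ whose $j$th Fourier coefficient is at most $C(n+1)^\beta e^{-|j|y_n}$. On the real axis, it differs from a polynomial in $\cos w$ of degree less than $2n$ by at most $C(n+1)^\beta\tau(t)^n$.

The value $\Pi_n\phi_S(u)$ is the integral of this average against the zonal harmonic of degree $2n$ with pole $u$. The zonal harmonic annihilates the polynomial. Its $L_1$ norm is at most its $L_2$ norm, which equals $(\operatorname{rank}\Pi_n)^{1/2}\le C(n+1)^C$. This proves (i).

(ii) For a unit vector $e$, let $S_e=t(2ee^T-I)\in\B_t$. Then, $\phi_{S_e}(u)=f((e\cdot u)^2)$ with $f(\xi)=(1-t+2t\xi)^{-\beta}$. Under $\sigma$, the variable $\xi=(e\cdot u)^2$ has a density $\varpi(\xi)$ proportional to $\xi^{-1/2}(1-\xi)^{(d-3)/2}$ on $(0,1)$.

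By the Funk--Hecke formula \cite[Chapter 1]{DX}, the component of degree $2n$ of $e\mapsto F_p(S_e)$ is $\lambda_n\Pi_np$, where $\lambda_n=\int_0^1fP_n\varpi$ and $P_n$ is the $n$th orthogonal polynomial for $\varpi$, normalized by $P_n(1)=1$. Hence,
\[
|\lambda_n|\,\|\Pi_np\|_{L_2}\le\sup_{\B_t}|F_p| .
\]
With the rising factorial $(\cdot)_n$, Rodrigues' formula reads
\[
P_n\varpi=\frac{(-1)^n}{(\frac{d-1}{2})_n}\,\frac{\mathrm d^n}{\mathrm d\xi^n}\big[\xi^n(1-\xi)^n\varpi\big].
\]
After $n$ integrations by parts, in which the boundary terms vanish, we obtain that
\[
|\lambda_n|=\frac{(\beta)_n}{(\frac{d-1}{2})_n}\int_0^1\Big(\frac{2t\xi(1-\xi)}{1-t+2t\xi}\Big)^nf(\xi)\varpi(\xi)\dd\xi .
\]
The prefactor is at least $1$ because $\beta>d/2$. The fraction in parentheses equals $2t/\big(\frac{1-t}{\xi}+\frac{1+t}{1-\xi}\big)$. Its maximum is $2t/(\sqrt{1-t}+\sqrt{1+t})^2=\tau(t)$, and the maximizer stays away from $0$ and $1$ for $t\in[\theta,\theta_1]$. An interval of length $c/(n+1)$ around it gives $|\lambda_n|\ge c\,\tau(t)^n/(n+1)$.
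\end{proof}

\section{Proof of Lemma \ref{Lem:Dyadic}}

\begin{proof}
Let $\|\eta\|_\B=1$. By shift invariance, it suffices to show that $|\langle\eta,\rho_S\rangle|\le CM$ for $S\in\B_{\theta_1}$. We fix an integer $m>\beta$.

\textbf{Test Functions.} We claim that, for every Schwartz function $\Psi$ and $0<t\le1$,
\begin{equation}\label{Eq:Test}
|\langle\eta,\Psi(\cdot/t)\rangle|\le Ct^{d-s}\|\Psi\|_{W^{2m,1}} .
\end{equation}
Since $\|G*\eta\|_\infty\le1$, the left-hand side is at most
\[
\|(1-\Delta)^\beta\{\Psi(\cdot/t)\}\|_{L_1}=t^{d-s}\|(t^2-\Delta)^\beta\Psi\|_{L_1}.
\]
Following \cite[Chapter V, Section 3]{Stein}, we write
\[
(t^2+|\omega|^2)^\beta=\Big(1-\frac{1-t^2}{1+|\omega|^2}\Big)^\beta(1+|\omega|^2)^{\beta-m}(1+|\omega|^2)^m .
\]
Negative powers of $1+|\omega|^2$ are Fourier transforms of probability densities, and $\sum_j|\binom{\beta}{j}|<\infty$. Hence, the first two factors are Fourier transforms of measures with uniformly bounded norms. This proves \eqref{Eq:Test}.

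\textbf{Decomposition of the Kernel.} Let $\nu=(s-d)/2$, so that $G(x)$ is a multiple of $|x|^\nu K_\nu(|x|)$. The series of the Bessel function $K_\nu$ \cite[Chapter 10]{DLMF} shows that
\[
G(x)=E_1(|x|^2)+|x|^{2\nu}E_2(|x|^2)
\]
for entire functions $E_1$ and $E_2$, except that the second term carries a factor $\log|x|$ if $\nu$ is an integer. Moreover, $G$ and its derivatives decay exponentially at infinity.

With the cutoff $\chi$ of Section 3 and $A=(I+S)^{-1/2}$, we can therefore write
\begin{equation}\label{Eq:Decomp}
\rho_S=r_S+\chi\psi_S+\chi Q_S\log|x| .
\end{equation}
Here, $Q_S(x)=E_2(0)|Ax|^{2\nu}$ if $\nu$ is an integer, and $Q_S=0$ otherwise. Uniformly on $\B_{\theta_1}$, the Schwartz function $r_S$ is bounded in $W^{2m,1}$, and the derivatives of order $l$ of $\psi_S$ are $O(|x|^{s-d-l})$ for $0<|x|\le1$. The last two terms of \eqref{Eq:Decomp} vanish at the origin.

By \eqref{Eq:Test}, we have that $|\langle\eta,r_S\rangle|\le C$. Next, we expand
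\[
\chi\psi_S=\sum_{j\ge0}\big(\chi(2^j\cdot)-\chi(2^{j+1}\cdot)\big)\psi_S .
\]
The $j$th term has the form $2^{-j(s-d)}\Psi_j(2^j\cdot)$ with $\|\Psi_j\|_{W^{2m,1}}\le C$, so that its pairing with $\eta$ is at most $C$. This pairing is zero unless the annulus $2^{-j-2}<|x|<2^{-j}$ contains a site, which happens for at most $2M$ values of $j$. Hence, $|\langle\eta,\chi\psi_S\rangle|\le CM$.

\textbf{The Logarithmic Term.} For $S\in\B$, these bounds and $|\langle\eta,\rho_S\rangle|\le1$ imply that
\[
|\langle\eta,\chi Q_S\log|x|\rangle|\le CM.
\]
The polynomial $Q_S$ lies in a fixed finite-dimensional space and depends analytically on $S$. A linear functional that annihilates $Q_S$ for all $S\in\B$ thus does so for all $S\in\B_{\theta_1}$. Consequently, each $Q_S$ with $S\in\B_{\theta_1}$ is a combination, with bounded coefficients, of finitely many fixed $Q_{S'}$ with $S'\in\B$. The last bound therefore extends to $\B_{\theta_1}$.
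\end{proof}

\section{Proof of Theorem \ref{Thm:Realize}}

\begin{proof}
We stack $J$ dyadic dilates of one function, as is customary for non-inequalities in $L_\infty$. Then, we discretize each of them with a number of points that is polynomial in $J$. We abbreviate $\|p\|=\|p\|_{C^{d+1}}$.

\textbf{Stacking the Scales.} For a finite measure $\mu$, let $\mu^{(j)}$ be $2^{j(s-d)}$ times its image under $x\mapsto2^{-j}x$. A change of variables gives
\begin{equation}\label{Eq:Scale}
(g_S*\mu^{(j)})(z)=(2\pi)^{-d}\int\big(4^{-j}+\xi^T(I+S)\xi\big)^{-\beta}\,\widehat\mu(\xi)\,e^{i2^jz\cdot\xi}\dd\xi .
\end{equation}
Fix a smooth real function $\varphi$ supported in $(1,2)$ with $(2\pi)^{-d}\int\varphi(|\xi|)|\xi|^{-s}\dd\xi=1$. Define the real Schwartz function $\psi$ by $\widehat\psi(\xi)=\varphi(|\xi|)\,p(\xi/|\xi|)$.

For $\mu=\psi$, the quantity \eqref{Eq:Scale} equals $F_p(S)+O(\|p\|(2^j|z|+4^{-j}))$. By an integration by parts, it is also $O(\|p\|/(2^j|z|))$. We use the first estimate when $2^j|z|\le1$ and the second one otherwise. This yields
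\begin{equation}\label{Eq:Stack}
\sum_{j=1}^J(g_S*\psi^{(j)})(z)=J(z)F_p(S)+O(\|p\|),
\end{equation}
where $J(z)=\#\{1\le j\le J:2^j|z|\le1\}$ has the maximum $J(0)=J$.

\textbf{Discretization.} Let $m>\beta$ be an integer and let $\Omega(\xi)=\big(\sum_i(1-\cos\xi_i)\big)^m$. This is the Fourier transform of a real measure with finite support in $\mathbb Z^d$, and it is positive for $1\le|\xi|\le2$. Define $\psi_0$ by $\widehat{\psi_0}=\widehat\psi/\Omega$. Then, $|\psi_0(x)|\le C\|p\|(1+|x|)^{-d-1}$.

Let $\gamma=\min(1,(s-d)/2)$, and let $h$ be the largest power of $2$ with $h^\gamma\le1/J$. We form a measure $\mu_0$ by discarding the mass of $\psi_0$ outside $[-1/h,1/h)^d$ and by moving the mass in each remaining cell of $h\mathbb Z^d$ to a corner of that cell. Then,
\[
|\widehat{\mu_0}(\xi)-\widehat{\psi_0}(\xi)|\le C\|p\|\big(h+\min(1,h|\xi|)\big)\le C\|p\|\,h^\gamma(1+|\xi|)^\gamma .
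\]
Define $\mu$ by $\widehat\mu=\Omega\,\widehat{\mu_0}$. We have that $\Omega(\xi)|\xi|^{-s}\le C(1+|\xi|)^{-s}$ and $\gamma<s-d$. Therefore, \eqref{Eq:Scale} gives
\[
\|g_S*(\mu^{(j)}-\psi^{(j)})\|_\infty\le C\|p\|/J\quad\text{for all }j.
\]
Together with \eqref{Eq:Stack}, this shows that $\eta=J^{-1}\sum_{j=1}^J\mu^{(j)}$ satisfies
\[
\big|\,\|g_S*\eta\|_\infty-|F_p(S)|\,\big|\le C\|p\|/J .
\]

The measure $\eta$ is carried by a subset of $2^{-J}h\mathbb Z^d$ that does not depend on $p$ and has at most $CJh^{-2d}\le CJ^{1+2d/\gamma}$ points. For a small $c_0$ and $J=\lceil M^{c_0}\rceil$, this number is at most $M$, and we take this subset as $\mathcal X_M$. Finally, \eqref{Eq:Transfer} follows from Proposition \ref{Prop:Dual}, from $\Gamma(\K,M)\ge1$, and from $c\le\det(I+S)\le C$ on $\B$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Afkanpour} A. Afkanpour, C. Szepesv\'ari, and M. Bowling, \emph{Alignment based kernel learning with a continuous set of base kernels}, arXiv:1112.4607.
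\bibitem{Argyriou} A. Argyriou, C. A. Micchelli, and M. Pontil, \emph{Learning convex combinations of continuously parameterized basic kernels}, in Proc. COLT, 2005.
\bibitem{AU} S. Aziznejad and M. Unser, \emph{Multi-kernel regression with sparsity constraint}, arXiv:1811.00836.
\bibitem{BBCL} T. Bloom, L. Bos, J.-P. Calvi, and N. Levenberg, \emph{Polynomial interpolation and approximation in $\mathbb C^d$}, Ann. Polon. Math., 106 (2012).
\bibitem{DX} F. Dai and Y. Xu, \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}, Springer, 2013.
\bibitem{dLM} K. de Leeuw and H. Mirkil, \emph{A priori estimates for differential operators in $L_\infty$ norm}, Illinois J. Math., 8 (1964).
\bibitem{FJ} S. D. Fisher and J. W. Jerome, \emph{Spline solutions to $L^1$ extremal problems in one and several variables}, J. Approx. Theory, 13 (1975).
\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.
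\bibitem{GG} A. A. Gonchar and L. D. Grigoryan, \emph{On estimates of the norm of the holomorphic component of a meromorphic function}, Mat. Sb., 99 (1976).
\bibitem{KW} K. Kazaniecki and M. Wojciechowski, \emph{On Bernstein type quantitative estimates for Ornstein non-inequalities}, arXiv:2206.13666.
\bibitem{Lanckriet} G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui, and M. I. Jordan, \emph{Learning the kernel matrix with semidefinite programming}, J. Mach. Learn. Res., 5 (2004).
\bibitem{MeyerMusco} R. A. Meyer and C. Musco, \emph{The statistical cost of robust kernel hyperparameter tuning}, arXiv:2006.08035.
\bibitem{Meyer} Y. Meyer, \emph{Wavelets and Operators}, Cambridge University Press, 1992.
\bibitem{DLMF} F. W. J. Olver et al., eds., \emph{NIST Handbook of Mathematical Functions}, Cambridge University Press, 2010.
\bibitem{Ornstein} D. Ornstein, \emph{A non-inequality for differential operators in the $L_1$ norm}, Arch. Rational Mech. Anal., 11 (1962).
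\bibitem{SPT} Z. Shao, K. Pieper, and X. Tian, \emph{Sparse RBF networks for PDEs and nonlocal equations: Function space theory, operator calculus, and training algorithms}, arXiv:2601.17562.
\bibitem{Stein} E. M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.
\bibitem{UFW} M. Unser, J. Fageot, and J. P. Ward, \emph{Splines are universal solutions of linear inverse problems with generalized TV regularization}, SIAM Rev., 59 (2017).
\end{thebibliography}

\end{document}
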